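# GRAPH EDIT NETWORKS NEED NODE MAPPINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph edit networks learn graph dynamics from mappings between the nodes of consecutive graphs. When no mapping is observed, a natural remedy is to reconstruct one by minimizing the graph edit distance. In this paper, we prove that neither this remedy nor any other can guarantee generalization to larger graphs. We consider local edge rewiring rules on a fixed class of bounded-degree graphs. With node mappings, a rule is determined by training graphs the size of one receptive field. Without them, no computable training size suffices, even for a rough prediction. In particular, for every $\varepsilon>0$ it is undecidable whether two rules return isomorphic graphs on every input, or whether some input yields two graphs that share at most an $\varepsilon$ fraction of their edges under every alignment. The required supervision has a sharp threshold: tracking two nodes at a time suffices, whereas tracking one does not. We further show that graphs with small separators do admit approximate generalization without mappings.

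## 1 INTRODUCTION

A main attraction of local graph models is that they can be fitted on small graphs and applied to large ones. Graph edit networks (GENs; Paassen et al., 2021) bring locality to time series prediction by letting local neighborhoods decide which edits lead to the next graph. Their training rests on a theorem which says that a mapping between the nodes of consecutive graphs is *sufficient* to construct a teaching signal.

However, such a mapping need not be part of the data. If nodes have no persistent identity, we observe the next graph only up to isomorphism. For this case, Paassen et al. (2021) propose to infer the mapping with a graph edit distance solver. This raises the converse question: is an observed mapping *necessary*? More precisely, if a local model predicts the correct graph up to isomorphism on all small inputs, must it be at least roughly correct on large inputs?

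In this work, we show that the answer is no. We prove that a) with mappings, graphs the size of one receptive field determine the dynamics, b) without mappings, small graphs still control the error on trees and planar graphs, and c) on general bounded-degree graphs, no computable training size guarantees a prediction noticeably better than a graph without edges.

Result c) is our core contribution. It holds for noise-free data that cover every graph up to the training size, and for learners with unlimited computation. Accordingly, an exact edit distance solver does not help. The proof uses the undecidability theorem behind the refutation of the Aldous–Lyons conjecture (Bowen et al., 2024a;b). Our new step converts its gap between two averages into a gap between *exact isomorphism on every input* and *almost no common edges*.

## 2 BACKGROUND

**Graph Edit Networks:** A GEN computes node embeddings $\phi_i$ by message passing. The edit score of a pair $(i,j)$ is an affine function of $\phi_i$, $\phi_j$, and $\phi_i^T\phi_j$. An edge is inserted if its score exceeds $\frac12$ and deleted if its score is below $-\frac12$. As in the degree rules experiment of Paassen et al. (2021), we allow one-hot node identifiers as input features. They are assigned within one graph and reveal no mapping to the next. Alignment is also a central issue in supervised graph prediction more broadly (Eberhard et al., 2026).

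**Size Generalization:** Yehudai et al. (2021) trace failures of size generalization to local patterns that are missing from the training data. Recent work gives conditions under which graph neural networks learn algorithms that extend to larger inputs (Wittig et al., 2026; Fetrat Qharabagh et al., 2026). Our obstruction is different, since it persists when every local pattern occurs in training.

**Equivalence of Graph Transformations:** Equivalence of deterministic monadic second-order transductions is undecidable on arbitrary graphs, because their formulas can test global properties, but decidable from trees to trees (Engelfriet & Maneth, 2005). Bojańczyk & Schmude (2020) study equivalence up to isomorphism for bounded treewidth. These works concern exact equivalence. We consider strictly local rules and an almost maximal gap in edit distance.

**Subgroup Tests:** A subgroup test consists of a finite set $S$ of generators, a finite set $K$ of words over $S\cup S^{-1}$, and a rational distribution over *challenges*, each of which accepts or rejects subsets of $K$. A *finite action* assigns a permutation $\sigma_s$ of a finite set $X$ to each $s\in S$. Its value is the probability that a random challenge accepts $\{w\in K\mid\sigma_w(a)=a\}$ for a uniform point $a\in X$. The *sofic value* is the supremum over all finite actions. We use the following result as a black box.

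**Theorem A** (Bowen et al., 2024a;b). *From a Turing machine $M$ one can compute a subgroup test and a rational $\lambda>0$ such that the sofic value is $1$ if $M$ halts and at most $1-\lambda$ otherwise.*

This form combines the main theorem of the second paper with the translation from games to tests in the first, whose loss is an explicit function of the game. Theorem A readily shows that one cannot tell whether two local rules always differ at few nodes or sometimes at many. It does not directly give rules that agree perfectly. Indeed, with node mappings, perfect agreement is decidable (Proposition 2).

**Linear Equations and Isomorphism:** Encoding linear equations in graph isomorphism goes back to Cai et al. (1992). O'Donnell et al. (2014) made such encodings robust via the asymmetry of random graphs, and we follow their strategy. The idea that expansion can make an overdetermined local system solvable comes from non-amenable groups (Ornstein & Weiss, 1987; Bartholdi, 2019). To keep the degree independent of the machine, we use the zig-zag product (Reingold et al., 2002).

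**Graph Edits:** Our graphs are finite, simple, undirected, and node-labeled. Isomorphisms preserve labels. We write $\mathcal G(\Delta,\Sigma)$ for the graphs with maximum degree at most $\Delta\ge2$ and labels in a finite set $\Sigma$. The graph edit distance $d_{\rm GED}$ (Sanfeliu & Fu, 1983) is the least number of edits that make one graph isomorphic to another. An edit inserts or deletes an edge or an isolated node, or relabels a node.

For graphs with equally many nodes, the *overlap* $\mathrm{ov}(G,H)$ is the largest number of edges of $G$ that a node bijection sends to edges of $H$, ignoring labels. Since all other edges must be deleted or inserted,

$$d_{\rm GED}(G,H)\ \ge\ |E(G)|+|E(H)|-2\,\mathrm{ov}(G,H).\tag{1}$$

## 3 LEARNING LOCAL GRAPH DYNAMICS

In this section, we introduce local rules (Section 3.1), describe the training data (Section 3.2), and state our main results (Section 3.3).

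### 3.1 LOCAL RULES

Let $B_r(i)$ be the subgraph induced by the nodes at distance at most $r$ from $i$. It has at most $\Delta^{r+1}$ nodes.

**Definition 1** (Local Rule). A *local rule of radius $r$* assigns to each $G\in\mathcal G(\Delta,\Sigma)$ a graph $F(G)$ on the same labeled nodes, subject to two conditions. All neighbors of $i$ in $F(G)$ lie in $B_r(i)$. For $j\in B_r(i)$, the presence of $\{i,j\}$ in $F(G)$ depends only on the isomorphism type of $(B_r(i),i,j)$.

A local rule is thus given by a finite table, and it uses only edge edits.

**Proposition 1** (Rule to network). *Every local rule of radius $r$ is computed in one step by a GEN with one-hot identifiers, $r+1$ message passing layers, and suitable merge and aggregation functions.*

Refer to Appendix A.1 for the proof.

### 3.2 TRAINING

We measure supervision by how many nodes the learner can follow simultaneously. The *data of size $s$ with $t$ tracked nodes* contain the isomorphism type of $(F(G),i_1,\dots,i_t)$ for every $G\in\mathcal G(\Delta,\Sigma)$ with at most $s$ nodes and all nodes $i_1,\dots,i_t$ of $G$. The case $t=0$ corresponds to unaligned pairs, whereas an observed node mapping provides the data for every $t$.

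**Definition 2** (Agreement). Two rules $F,F'$ *agree on $G$ with $t$ tracked nodes* if every set of at most $t$ nodes is fixed pointwise by some isomorphism $F(G)\to F'(G)$.

Two rules yield the same data exactly if they agree on all training graphs. There are two simple situations in which such data suffice.

**Proposition 2** (When small graphs suffice). *Let $F,F'$ be local rules of radius $r$.*

1. *If they agree with two tracked nodes on all graphs with at most $\Delta^{r+1}$ nodes, then $F=F'$.*
2. *Suppose they agree with no tracked nodes on all graphs with at most $s$ nodes. If deleting at most $\delta n$ edges splits an $n$-node graph $G$ into components of at most $s$ nodes, then $d_{\rm GED}(F(G),F'(G))\le4\delta\Delta^{2r+2}n$.*

Refer to Appendix A.2 for the proof. The second part is the usual partition argument for hyperfinite graphs (cf. Newman & Sohler, 2013). For planar graphs it applies with $\delta=\mathcal O(\Delta/\sqrt s)$ (Lipton & Tarjan, 1980).

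### 3.3 THEORY

Our main result shows that the assumptions in Proposition 2 cannot be dropped.

**Theorem 1** (Identical or almost disjoint). *For every $\varepsilon>0$ there are $\Delta$, $\Sigma$, and an algorithm that translates any Turing machine $M$ into two local rules $F_0,F_1$, which map $\mathcal G(\Delta,\Sigma)$ to itself, such that the following holds.*

1. *If $M$ does not halt, then $F_0(G)\cong F_1(G)$ for every $G\in\mathcal G(\Delta,\Sigma)$. The rules even agree with one tracked node.*
2. *If $M$ halts, there are graphs $G\in\mathcal G(\Delta,\Sigma)$ with arbitrarily many edges such that $F_0(G)=G$, $|E(F_1(G))|=|E(G)|$, and*
$$\mathrm{ov}\big(G,F_1(G)\big)\le\varepsilon\,|E(G)|.$$

Note that the class of graphs depends only on $\varepsilon$. Only the rules and their radius depend on $M$.

The proof is in Appendix A.3. Roughly speaking, the rules recognize symmetric blocks of nodes and bundles of edges between them, which we call links. Both rules delete every link that fails a local check, and $F_1$ additionally shifts the remaining links. Undoing these shifts by symmetries of the blocks amounts to solving a linear system with one equation per link.

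If $M$ does not halt, every set of blocks spans few valid links. We can then solve the system exactly, one block at a time. If $M$ halts, some graph has far more valid links than degrees of freedom, and random shifts cannot be undone even approximately.

**Corollary 1** (Necessity of node mappings). *Let $\varepsilon,\Delta,\Sigma$ be as in Theorem 1 and let $f$ be any computable function. Then there are a radius $r$ and two local rules $F_0,F_1$ of radius $r$ with the following properties.*

1. *They yield the same data of size $f(r)$ with one tracked node, and so do their $T$-fold iterates for every $T$.*
2. *For every function $P$ from graphs to graphs, there is an $F\in\{F_0,F_1\}$ such that*
$$d_{\rm GED}\big(P(G),F(G)\big)\ge(1-\varepsilon)\,|E(F(G))|>0$$
*for infinitely many $G\in\mathcal G(\Delta,\Sigma)$.*

*Proof.* Given $M$, compute the two rules and a common radius $r$. Then check whether they agree with one tracked node on all graphs with at most $f(r)$ nodes. Every non-halting machine passes this check. Since halting is undecidable, some halting machine passes as well, and we take its rules.

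Agreement of the iterates follows by induction, because the rules commute with isomorphisms and preserve both the class and the number of nodes. On the graphs from part 2 of Theorem 1, Equation 1 gives $d_{\rm GED}(F_0(G),F_1(G))\ge2(1-\varepsilon)|E(G)|$. The triangle inequality yields the second claim. $\square$

A learner sees the same data for both rules and therefore returns the same predictor, which fails for one of them. For comparison, predicting no edges at all has error exactly $|E(F(G))|$.

The effect on edit distance supervision is particularly stark. On every training graph with $F_0(G)=G$, the shortest script from $G$ to $F_1(G)$ is empty, so the network is taught to do nothing. On some larger graphs of the same kind, every correct script replaces almost all edges.

## 4 CONCLUSION

We showed that node mappings carry information which graph matching cannot recover. With two tracked nodes, local dynamics are determined by graphs the size of one receptive field. With fewer, the training size needed for any nontrivial worst-case guarantee has no computable bound in the depth of the network.

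The result concerns the worst case. Its constants are large, and its rules need node identifiers to be executed by a GEN. We make no claim about message passing without identifiers or about test graphs drawn from the training distribution. Since graphs with small separators escape the obstruction, a natural next question is which other input classes permit learning without mappings.

# A PROOFS

## A.1 PROOF OF PROPOSITION 1

With identifiers, node $i$ can collect $B_r(i)$ in $r+1$ layers (cf. Loukas, 2020). It then knows the symmetric values $s_{ij}$, which are $+1$ if $\{i,j\}$ is inserted, $-1$ if it is deleted, and $0$ otherwise. Let $e_i$ be the one-hot identifier of $i$, let $\Lambda^2=\Delta^{r+1}$, and set

$$\phi_i=\Lambda e_i-\frac1{2\Lambda}\sum_js_{ij}e_j.$$

Append the one-hot label of $i$, scaled by $\frac14$, so that the output layer can copy it.

We use $-\phi_i^T\phi_j$ as the edge edit score. For $i\ne j$, it differs from $s_{ij}$ by at most $\frac14+\frac1{16}<\frac12$. For $i=j$ it is negative, so no loop is inserted. Finally, we set all node edit scores to zero and all edge filter scores to one. $\square$

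## A.2 PROOF OF PROPOSITION 2

For the first part, let $j\in B_r(i)$. Each rule makes the same decision about $\{i,j\}$ on $G$ as on the training graph $B_r(i)$. There, an isomorphism that fixes $i$ and $j$ forces the two decisions to coincide.

For the second part, let $G'$ result from the deletions. Rules act separately on components, so $F(G')\cong F'(G')$. The ball around a node changes only if it contains an endpoint of a deleted edge, which happens for at most $2\delta n\Delta^{r+1}$ nodes. Each of them has at most $\Delta^{r+1}$ possible neighbors in the output. Hence $d_{\rm GED}(F(G),F(G'))\le2\delta\Delta^{2r+2}n$. The same holds for $F'$, and the triangle inequality concludes the proof. $\square$

## A.3 PROOF OF THEOREM 1

The proof consists of four lemmas. Lemma 1 turns a machine into a local check that admits only sparse graphs unless the machine halts. We then define the rules. Lemma 2 constructs the isomorphisms in the non-halting case. Lemma 3 provides graphs without approximate symmetries, which Lemma 4 uses in the halting case.

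We reserve four *control labels*: start, cell, tail, and head.

**Lemma 1.** *For every rational $\theta>0$ there is an integer $D$ with the following property. From $M$ one can compute a prescription that defines, in every labeled graph, a set $Y$ of nodes and partial injections $g_1,\dots,g_D$ of $Y$. The prescription is isomorphism-invariant and reads only the subgraph induced by the control labels. Membership of $y$ in $Y$ and the values $g_t(y)$ are determined within a computable radius of $y$. Further:*

1. *If $M$ does not halt, then in every graph and for every $f:Y\to\mathbb R$,*
$$\sum_{t=1}^D\ \sum_{y\in\mathrm{dom}(g_t)}f(y)f(g_t(y))\le\theta D\sum_{y\in Y}f(y)^2.\tag{2}$$
2. *If $M$ halts, there are graphs with only control labels, arbitrarily large $Y$, maximum degree at most $4$, and at most $4|Y|$ edges, in which every $g_t$ is defined on at least half of $Y$.*

*Proof.* Take the test and $\lambda\le1$ from Theorem A, and discard challenges of probability zero. We may assume $S=\{1,\dots,|S|\}\neq\emptyset$. Let $d=2|S|$, and let $\ell\ge1$ bound the total length of the words in $K$.

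Consider *partial* injections $\sigma_s$ of a finite set $X$, with $\sigma_{s^{-1}}=\sigma_s^{-1}$. Applying the letters of a word one by one traces a walk. We call a point *good* if the walks of all words in $K$ are defined from it and all challenges accept it.

*Sets of good points have large boundary.* Assume that $M$ does not halt. For a set $Z$ of good points, let $\partial Z$ contain the pairs $(a,s)\in Z\times(S\cup S^{-1})$ for which $\sigma_s(a)$ is undefined or outside $Z$. For each $s\in S$, restrict $\sigma_s$ to the steps inside $Z$ and complete it to a permutation of $Z$.

Fix a word in $K$ and a position in it. Because permutations are injective, at most $|\partial Z|$ starting points use a pair from $\partial Z$ at this position. Hence all but $\ell|\partial Z|$ points keep their walks and are still accepted by all challenges. The completed action has value at most $1-\lambda$, so

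$$|\partial Z|\ge(\lambda/\ell)\,|Z|.\tag{3}$$

*Walks on good points decay.* This is the standard argument for Cheeger's inequality. Let $P(a,a')$ be the fraction of the $d$ letters $s$ with $\sigma_s(a)=a'$ if both points are good, and zero otherwise. The matrix $P$ is symmetric and nonnegative. Unless $P=0$, its norm is therefore $\rho=f^TPf$ for a nonnegative unit vector $f$ supported on good points.

Extend the $\sigma_s$ to permutations of a larger finite set, such that all previously undefined steps from $X$ leave $X$, and extend $f$ by zero. Applying Equation 3 to the level sets of $f^2$ and then using Cauchy–Schwarz gives

$$\frac{2\lambda}{\ell}\le\sum_{a,s}\big|f(a)^2-f(\sigma_s(a))^2\big|\le\sqrt{2d(1-\rho)}\,\sqrt{2d(1+\rho)}.$$

Thus $\|P\|\le\rho_0:=\sqrt{1-(\lambda/(\ell d))^2}$. Whether or not $M$ halts, we can compute an even $q\ge2$ with $\rho_0^q\le\theta/3$. Set $L=d^q$.

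*The prescription.* In a given graph, consider the subgraph induced by the labels start and cell. A *chain* is a component of it that is a path with $L$ nodes, the first labeled start and all others cell. Let $X$ be the set of chains and $Y=X\times\{1,\dots,L\}$ the set of their nodes.

For $s\in S$, write $a\to_sa'$ if the $s$th node of $a$ is adjacent to a tail node, which is adjacent to a head node, which is adjacent to the $s$th node of $a'$. Set $\sigma_s(a)=a'$ if $a\to_sa'$, no other chain is an $s$-successor of $a$, and no other chain is an $s$-predecessor of $a'$. These maps are partial injections.

Identify the $L$ positions with the words of length $q$. Define the partial injection $W(a,w)=(\sigma_w(a),w)$ whenever the walk of $w$ from $a$ is defined and visits only good chains, including its ends.

Since $L$ is a square, the Margulis–Gabber–Galil graph provides eight permutations of the positions whose average has norm at most $5\sqrt2/8<1$ on vectors with sum zero (Hoory et al., 2006, Theorem 8.2). Taking all products of a suitable length, we obtain permutations $h_1,\dots,h_{D_0}$ for which this norm is at most $\theta/3$. Here $D_0$ depends only on $\theta$. We let them act within every chain, set $D=D_0^2$, and let the $g_t$ be the maps $h_{i'}\circ W\circ h_i$. All these definitions inspect only a computable radius.

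*Part 1.* Identify partial injections with their 0/1 matrices. Let $H$ be the average of the $h_i$, and let $J$ average within each chain. Then $\|W\|\le1$ and $\|H-J\|\le\theta/3$. Moreover, $JWJ$ is the tensor product of $P^q$ with an orthogonal projection. Therefore

$$\|HWH\|\le\|JWJ\|+\|(H-J)WH\|+\|JW(H-J)\|\le\theta.$$

The left side of Equation 2 equals $D\cdot f^THWHf$, which proves the claim.

*Part 2.* Since the sofic value is $1$ and there are finitely many challenges, some finite action has at most a $1/(2q+2)$ fraction of points that are not good. Take any number of disjoint copies. Encode them with one chain per point and one tail–head pair per point and generator. This respects the bounds on degrees and edges. A union bound over the $q+1$ points of a walk shows that $W$, and hence each $g_t$, is defined on at least half of $Y$. $\square$

**Parameters:** We choose the following constants in order. All depend only on $\varepsilon$.

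- $p\ge83/\varepsilon$ is a prime, and $\gamma=1/(256p^2)$.
- $\eta$ is the reciprocal of a positive integer and satisfies $2\eta\ln(ep/\eta)<1/(8p^4)$.
- $D$ is given by Lemma 1 for $\theta=\eta/2$.
- $k\ge800D^2/\gamma^2$ is a multiple of $1/\eta$.
- $N=2kD$ and $m=\eta N$, which is an integer with $m\ge2$.

A *type* is a pair $\kappa=(j,t)$ with $1\le j\le k$ and $1\le t\le D$. Each type has two *ports* $\kappa^+$ and $\kappa^-$, so there are $N$ ports.

We need a subspace $C\subseteq\mathbb F_p^N$, with coordinates indexed by ports, such that

$$\text{any }m\text{ coordinates can be prescribed arbitrarily in }C,\qquad\ln|C|<\frac N{8p^4}.\tag{4}$$

Varshamov's greedy construction provides it. Let $h$ be minimal with $p^h>(eNp/m)^m$. Choose vectors $\alpha_1,\dots,\alpha_N\in\mathbb F_p^h$ successively, each avoiding all linear combinations of at most $m-1$ earlier ones. There are at most $(eNp/m)^m$ such combinations, so this is possible, and any $m$ of the vectors are independent. Set $C=\{(\alpha_i^Tz)_i\mid z\in\mathbb F_p^h\}$. Then

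$$\ln|C|\le\ln p+m\ln(ep/\eta)\le2\eta N\ln(ep/\eta)<\frac N{8p^4}.$$

Note also that $|C|\ge p^2$.

**Definition 3** (Blocks). For $\beta\in\mathbb F_p^N$, the *template* $T_\beta$ consists of:

- one node labeled *code* for each $x\in C$;
- for each port $\omega$, a *dial*, which is a cycle of $3p$ nodes labeled $(\omega,\beta_\omega)$, left, right, repeating in this order;
- $k$ *pointers*, labeled $1,\dots,k$, each adjacent to all code nodes.

The nodes labeled $(\omega,\beta_\omega)$ are numbered consecutively by $\mathbb F_p$, and code node $x$ is adjacent to node number $x(\omega)$ of dial $\omega$.

Let $\Sigma$ consist of all template labels and the control labels, and let $\Delta=2N|C|$. A *code edge* is an edge between two code nodes. In a graph $G$, take the subgraph induced by the template labels and remove all code edges. A *block* is a component of the result that is isomorphic to a template, and whose code and dial nodes have no neighbors with control labels in $G$. If pointer $j$ of block $u$ has exactly one neighbor in $Y$, we call this neighbor the *address* $a_j(u)$.

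An automorphism of $T_\beta$ fixes the pointers and rotates each dial $\omega$ by some $c(\omega)\in\mathbb F_p$. It must then send code node $x$ to $x+c$, so $c\in C$. Conversely, every $c\in C$ defines such a *translation*. We identify each block with its template. This identification is unique up to translation.

**Definition 4** (Links and rules). The code edges between distinct blocks $u$ and $v$ form a *link from $u$ to $v$ of type $\kappa$ and offset $o\in\mathbb F_p$* if they are exactly

$$\big\{\{(u,x),(v,x')\}\ \big|\ x'(\kappa^-)-x(\kappa^+)=o\big\}.$$

A link of type $\kappa=(j,t)$ is *valid* if it is the only link of this type leaving $u$, it is the only one entering $v$, and $g_t(a_j(u))=a_j(v)$, with all terms defined. Its *shift* is the value $\beta_{\kappa^+}$ stored in block $u$.

The rule $F_0$ deletes every code edge that does not belong to a valid link. The rule $F_1$ does the same and, in addition, adds to the offset of each valid link its shift.

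These rules are well defined. Because any two coordinates of $C$ are independent, the edges of a link determine its two ports, and hence its type and direction. Changing the identification of a block adds the same constant to the old and the new offset.

Both rules have a computable radius, since blocks have bounded size and the $g_t$ are local. Their tables can thus be computed by enumerating all balls. Finally, a link gives each of its code nodes exactly $|C|/p$ neighbors, whatever its offset. Hence $F_0(G)$ and $F_1(G)$ have the same degrees, and both lie in $\mathcal G(\Delta,\Sigma)$.

**Lemma 2.** *If $M$ does not halt, then for every $G\in\mathcal G(\Delta,\Sigma)$ and every node $i$ there is an isomorphism $F_0(G)\to F_1(G)$ that fixes $i$.*

*Proof.* Let $U$ be any nonempty set of blocks. Fix $j$, and let $n_y$ count the blocks $u\in U$ with $a_j(u)=y$. Among the valid links of type $(j,t)$ inside $U$, the number that start at address $y$ is at most

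$$\min\{n_y,n_{g_t(y)}\}\le\sqrt{n_y\,n_{g_t(y)}}.$$

We apply Equation 2 with $f(y)=\sqrt{n_y}$ and sum over $j$. This shows that $U$ spans at most $\frac\eta2kD|U|=\frac m4|U|$ valid links. Hence some block of $U$ lies on at most $m/2$ of them.

By repeatedly removing such a block, we order all blocks so that each has at most $m/2$ valid links to earlier blocks. If $i$ lies in a block, we move that block to the front. Each block now has at most $m/2+1\le m$ valid links to earlier blocks.

In this order, we choose $c_u\in C$ for every block $u$, starting with zero, such that every valid link from $u$ to $v$ with type $\kappa$ and shift $b$ satisfies

$$c_v(\kappa^-)-c_u(\kappa^+)=b.\tag{5}$$

When we reach a block, its links to earlier blocks prescribe at most $m$ coordinates. These coordinates are distinct, because each port serves at most one valid link. By Equation 4, a suitable element of $C$ exists.

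Now translate every block $u$ by $c_u$ and fix all other nodes. This fixes $i$ and preserves all labels and all edges that are not code edges. The code edges of $F_0(G)$ are those of the valid links, and Equation 5 says that each link is sent to its shifted version. Accordingly, we obtain $F_1(G)$. $\square$

In the halting case, we must exclude all node mappings, including those that tear blocks apart. For this purpose, we superimpose randomly permuted copies of one graph.

**Lemma 3.** *Let $A$ be a simple graph with $n$ nodes and maximum degree at most $2D$. Let $\pi_1,\dots,\pi_k$ be independent uniform permutations of its nodes, $A_j=\pi_j(E(A))$, and $A^*=A_1\cup\dots\cup A_k$. With probability $1-o(1)$ as $n\to\infty$, uniformly in $A$, every permutation $\tau$ satisfies*

$$\big|\{e\in A^*\mid\tau(e)\in A^*,\ \tau(e)\ne e\}\big|\le\gamma kn.$$

*Proof.* Fix $\tau$. Let $Z_j$ count the edges $e\ne\tau(e)$ such that $e$ and $\tau(e)$ both lie in $A_1\cup\dots\cup A_j$ and at least one lies in $A_j$. The quantity of interest is at most $\sum_jZ_j$, and $Z_j\le2Dn$.

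Condition on $\pi_1,\dots,\pi_{j-1}$. Let $R$ contain the images and preimages under $\tau$ of the edges of the earlier copies, so that $|R|\le2kDn$. We consider two kinds of *patterns* in $A$:

- a single edge $a$, which is *realized* if $\pi_j(a)\in R$;
- an ordered pair of distinct edges $(a,a')$, which is *realized* if $\tau(\pi_j(a))=\pi_j(a')$.

At least $Z_j/2$ patterns are realized. Each edge occurs in at most three realized patterns, so each node occurs in at most $6D$. Each pattern has at most four nodes. If $Z_j\ge\gamma n/2$, a greedy selection therefore gives $s=\lfloor\gamma n/(96D)\rfloor$ node-disjoint realized patterns.

For a fixed family of $s$ node-disjoint patterns, reveal $\pi_j$ one node at a time. Since $4s\le n/2$, each value has conditional probability at most $2/n$. This yields the following bounds.

| pattern | number of patterns | conditional probability of being realized |
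|---|---|---|
| single edge | $\le Dn$ | $\le4kDn\,(2/n)^2$ |
| two disjoint edges | $\le D^2n^2$ | $\le2\,(2/n)^2$ |
| two edges sharing a node | $\le4D^2n$ | $\le2\,(2/n)$ |

In the last two rows, $\pi_j(a)$ determines the set $\pi_j(a')$, which constrains two further nodes or one further node, respectively. The probability bounds sum to at most $Q=40kD^2$ over all patterns. Summing over unordered families gives

$$\Pr[Z_j\ge\gamma n/2\mid\pi_1,\dots,\pi_{j-1}]\le Q^s/s!=n^{-(1+o(1))\gamma n/(96D)}.$$

If $\sum_jZ_j>\gamma kn$, then $Z_j\ge\gamma n/2$ for at least $\gamma k/(4D)$ indices $j$. This has probability at most

$$2^k\,n^{-(1+o(1))\gamma^2kn/(384D^2)}\le n^{-2n}$$

for large $n$, by the choice of $k$. A union bound over the $n!$ permutations concludes the proof. $\square$

**Lemma 4.** *If $M$ halts, part 2 of Theorem 1 holds.*

*Proof.* We first choose the links, then the shifts, and finally bound the overlap.

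*The links.* Take a graph from part 2 of Lemma 1 with $Y$ large. Let $U=Y\times\mathbb Z_{2D+1}$ and $n=|U|$. Draw an arc from $(y,z)$ to $(g_t(y),z+t)$ whenever $g_t(y)$ is defined. The second coordinate rules out loops, parallel arcs, and opposite arcs. The underlying graph $A$ is thus simple, with maximum degree at most $2D$ and at least $Dn/2$ edges.

Choose $\pi_1,\dots,\pi_k$ at random. The image under $\pi_j$ of an arc defined by $g_t$ receives type $(j,t)$. Let $B$ be the set of these typed arcs, omitting those whose underlying edge occurs in more than one copy. The expected number of omitted arcs is at most $k^2(Dn)^2/\binom n2=\mathcal O(1)$. For large $n$, we can therefore fix permutations that satisfy Lemma 3 and

$$|B|\ge kDn/4=Nn/8.$$

To build $G$, add one block for every $u\in U$ to the graph from Lemma 1. Join its pointer $j$ to the $Y$-coordinate of $\pi_j^{-1}(u)$. For every arc in $B$, add a link of its type with offset zero.

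All degrees are at most $\Delta$. All links are valid, because the $g_t$ are injective and the addresses match by construction. Hence $F_0(G)=G$. Both $G$ and $F_1(G)$ have

$$E_{\rm code}=|B|\,|C|^2/p$$

code edges. The number of their other edges is at most

$$\big(N|C|+3pN+k|C|+k+4\big)\,n\le5N|C|n\le\frac{40p}{|C|}E_{\rm code}\le\frac{40}pE_{\rm code}.\tag{6}$$

*The shifts.* Different arcs $e\in B$ read their shifts $b_e$ from different dials, so we can choose them independently and uniformly. For $x,x'\in C^U$, let $B(x)$ contain the arcs $e=(u,v)$, of type $\kappa$ say, with $x_v(\kappa^-)=x_u(\kappa^+)$. Let $B(x,x')$ contain the arcs of $B(x)$ that also satisfy $x'_v(\kappa^-)-x'_u(\kappa^+)=b_e$.

For fixed $x,x'$, the size of $B(x,x')$ is binomial with parameters $|B(x)|$ and $1/p$. By Hoeffding's inequality,

$$|B(x,x')|\le\frac{|B(x)|}p+\frac{|B|}{p^2}\tag{7}$$

fails with probability at most $\exp(-2|B|/p^4)\le\exp(-Nn/(4p^4))$. By Equation 4, the number of pairs $(x,x')$ is $|C|^{2n}<\exp(Nn/(4p^4))$. We can thus fix shifts for which Equation 7 holds for all pairs.

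*The overlap.* Let $\psi$ be any bijection from the nodes of $G$ to those of $F_1(G)$. Call a code edge *preserved* if $\psi$ sends it to a code edge, and let $E_\psi$ be the number of preserved edges.

Sample one code node $(u,x_u)$ uniformly and independently from each block. The expected number of preserved edges between sampled nodes is $E_\psi/|C|^2$. If $\psi(u,x_u)$ is a code node, write it as $(\tau(u),x'_u)$. Otherwise, leave $\tau(u)$ undefined and set $x'_u=0$. Each preserved edge between sampled nodes belongs to a different arc $(u,v)\in B$, and we distinguish two cases.

First, if $\tau(u)=u$ and $\tau(v)=v$, the arc lies in $B(x,x')$. The expectation of $|B(x)|$ is $|B|/p$. By Equation 7, the expected number of these arcs is at most $2|B|/p^2$.

Otherwise, we call the arc *displaced*. In this case $\{\tau(u),\tau(v)\}\in A^*$, and in particular $\tau(u)\ne\tau(v)$. To apply Lemma 3, we make $\tau$ injective by thinning. Select each block independently with probability $\frac14$. Keep a selected block if its $\tau$-value is defined and shared by no other selected block.

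Condition on values of $x_u,x_v$ for which $(u,v)$ is displaced. Both blocks are selected with probability $\frac1{16}$. Since $\psi$ is injective, every block $z$ satisfies $\sum_{u'}\Pr[\tau(u')=z]\le1$. Hence the probability that another selected block has $\tau$-value $\tau(u)$ or $\tau(v)$ is at most $\frac12$. Accordingly, both ends are kept with probability at least $\frac1{32}$.

On the kept blocks, $\tau$ extends to a permutation of $U$. A displaced arc with both ends kept is either sent to a different edge of $A^*$ or has its ends exchanged. By Lemma 3, there are at most $\gamma kn+n/2\le2\gamma kn$ such arcs. The expected number of displaced arcs is therefore at most

$$64\gamma kn\le256\gamma|B|=|B|/p^2.$$

Together, the two cases give $E_\psi/|C|^2\le3|B|/p^2$, that is, $E_\psi\le\frac3pE_{\rm code}$. Any other edge that $\psi$ sends to an edge is either not a code edge or has an image that is not a code edge. Equation 6 thus yields

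$$\mathrm{ov}\big(G,F_1(G)\big)\le\frac{3+2\cdot40}p\,E_{\rm code}\le\varepsilon\,|E(G)|.$$

Since $Y$ can be arbitrarily large, so can $|E(G)|$. $\square$

Lemmas 2 and 4 establish the two parts of Theorem 1.
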